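\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}

\begin{document}
\title{A Short Proof of Robust Exploration in Super-Level Set Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper revisits the exploration guarantee of Zanette, Zhang and Kochenderfer for level set estimation with Gaussian processes. It says that an acquisition function bracketed by suitable functions of the posterior variance queries every point of a finite grid infinitely often, however wrong the prior is, and that their \textsc{RMILE} rule is of this kind. We prove both statements, with the original bounds, in three short steps. The main simplification is to read the variance bounds directly from the posterior precision matrix. The same argument shows that the sample counts of \textsc{RMILE} stay within a constant of each other.
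\end{abstract}

\section{Introduction}

In super-level set estimation, one uses noisy and expensive evaluations of a function $f$ to locate the region where it lies above a threshold. Queries are usually chosen greedily under a Gaussian process (GP) model, so a poor model could cause part of the domain to be neglected forever.

Zanette, Zhang and Kochenderfer \cite{ZZK} ruled this out on finite grids. Their main result has two parts: a criterion under which a generic acquisition function samples every point infinitely often (their Lemma~4), and explicit bounds showing that their algorithm, Robust Maximum Improvement for Level-set Estimation (\textsc{RMILE}), meets the criterion (their Lemma~5). Neither part assumes anything about how the observations arise.

Most of the original proof goes into relating the posterior variance at a point to the number of samples taken there. It reorders the observations, derives a formula for repeated sampling by induction, sends the sample counts at all other points to infinity one after another, and identifies the iterated limit with a Schur complement. The bound for \textsc{RMILE} then starts from a closed form for the acquisition function, which needs its own lemma.

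We remove all of these steps. A sample changes only one diagonal entry of the precision matrix, and each of the two variance bounds follows from this in one line. The pigeonhole principle then gives the criterion. For \textsc{RMILE}, it is enough to note that a point can add to the improvement only if its lower confidence bound jumps by more than a fixed amount.

\paragraph{Related work.}
The closest work is \cite{ZZK}, which contains the only earlier proof of the result that we know. We keep its plan of comparing acquisition values through two-sided variance bounds. For \textsc{RMILE}, we also keep its Cauchy--Schwarz bound on covariances and its division of the threshold shift into two halves.

Our tools are classical. The precision update, and the description of the next posterior mean by one standard normal variable, are used for the knowledge-gradient policy in \cite{FPD}. The precision matrix is written in terms of sample counts in, for example, \cite{LM}. An upper bound on the variance in terms of the count also appears in \cite[Lemma~E.3]{VSD}, and our lower bound is the textbook inequality $A_{ii}(A^{-1})_{ii}\ge 1$ for positive definite $A$. Comparing heavily and lightly sampled points is a familiar device in best-arm identification \cite{QKR}.

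In a different direction, \cite{FP} gives a sufficient condition for a Bayesian policy to take every type of measurement infinitely often, and \cite{BBG} uses supermartingales to prove consistency of sequential designs when $f$ is drawn from the prior. Later variants of \textsc{RMILE} are shown to terminate by mixing in random queries \cite{IKIT,IIT19} or by bounds involving the maximum information gain \cite{IIT21}. These results have different hypotheses or conclusions from the one considered here.

Section~2 fixes the setting and Section~3 recalls \textsc{RMILE}. Section~4 states the results and Section~5 concludes. All proofs are in Appendix~A.

\section{Preliminaries}

The domain is a finite grid $\Omega$ with $m$ points. We identify functions on $\Omega$ with vectors in $\mathbb R^m$.

\subsection{Gaussian processes}

The model has prior $f\sim\mathcal N(\mu_0,\Sigma_0)$ and independent $\mathcal N(0,\tau^2)$ observation noise. Given data $(\x_1,y_1),\dots,(\x_n,y_n)$, its posterior $\mathcal N(\mu_n,\Sigma_n)$ has density proportional to
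\[
\exp\Big(-\frac12 (f-\mu_0)^T\Sigma_0^{-1}(f-\mu_0)-\frac1{2\tau^2}\sum_{i=1}^n\big(y_i-f(\x_i)\big)^2\Big).
\]
Let $N_n(\x)$ be the number of indices $i\le n$ with $\x_i=\x$. Collecting the terms that are quadratic in $f$ gives
\begin{equation}\label{eq:prec}
\Sigma_n^{-1}=\Sigma_0^{-1}+\tau^{-2}\diag(N_n).
\end{equation}
We write $\sigma_n^2(\x)=\Sigma_n(\x,\x)>0$ for the posterior variance.

Under the model, a further observation at $\x$ is $y=\mu_n(\x)+\sqrt{\sigma_n^2(\x)+\tau^2}\,Z$, where $Z$ is standard normal. We mark quantities updated by this hypothetical observation with the subscript $+$. Conditioning the bivariate normal pair $(f(\z),y)$ on $y$ \cite[Appendix~A.2]{GPML} gives
\begin{equation}\label{eq:step}
\mu_+(\z)=\mu_n(\z)+b(\z)Z,\qquad \sigma_+^2(\z)=\sigma_n^2(\z)-b(\z)^2,
\end{equation}
where $b(\z)=\Sigma_n(\z,\x)/\sqrt{\sigma_n^2(\x)+\tau^2}$. In particular, variances never increase.

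\subsection{Framework for sequential sampling}

At each step $n=0,1,\dots$, the algorithm computes an acquisition function $E_n:\Omega\to\mathbb R$ from the current posterior. It queries a point
\begin{equation}\label{eq:rule}
\x_{n+1}\in\argmax_{\x\in\Omega}E_n(\x),
\end{equation}
receives $y_{n+1}$, and updates the posterior. Ties are broken arbitrarily, and the algorithm never stops.

\subsection{Notation and assumptions}

As in the analysis of \cite{ZZK}, the matrix $\Sigma_0$ is strictly positive definite and the noise level $\tau$ (there called $\sigma_\epsilon$) is positive. We write $\Phi$ for the standard normal distribution function, and set
\[
\bar\sigma=\max_{\x\in\Omega}\sigma_0(\x),\qquad \kappa=\max_{\x\in\Omega}\,(\Sigma_0^{-1})(\x,\x).
\]
The values $y_1,y_2,\dots$ actually received are \emph{arbitrary real numbers}. The Gaussian model only determines what the algorithm computes from them.

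\section{Super-level set estimation}

Fix a threshold $t$ and a confidence level $\delta\in(0,1)$. Put $\beta=\Phi^{-1}(\delta)$ and $L_n=\mu_n-\beta\sigma_n$. The posterior probability that $f(\z)>t$ exceeds $\delta$ exactly when $L_n(\z)>t$. The estimated super-level set and its shifted version are therefore
\[
I_n=\{\z\in\Omega\mid L_n(\z)>t\},\qquad I_n^\epsilon=\{\z\in\Omega\mid L_n(\z)>t-\epsilon\}.
\]
For constants $\epsilon,\gamma>0$, the \textsc{RMILE} acquisition function of \cite{ZZK} is
\begin{equation}\label{eq:rmile}
E_n(\x)=\max\big\{\E_Z|I_+|-|I_n^\epsilon|,\ \gamma\sigma_n(\x)\big\},
\end{equation}
where $I_+=\{\z\in\Omega\mid L_+(\z)>t\}$ is the estimate after the hypothetical update (\ref{eq:step}) at $\x$.

\section{Asymptotic behavior on finite grids}

We begin with the link between variances and counts. Whatever happens elsewhere on the grid, $\tau^2/\sigma_n^2(\x)$ counts the samples at $\x$ up to a bounded error.

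\begin{lemma}\label{lem:var}
For any sequence of queries, any $n\ge0$ and any $\x\in\Omega$,
\[
\frac{N_n(\x)}{\tau^2}\ \le\ \frac1{\sigma_n^2(\x)}\ \le\ \frac{N_n(\x)}{\tau^2}+\kappa .
\]
\end{lemma}

The next two lemmas form the main result. The first is the generic criterion.

\begin{lemma}\label{lem:generic}
Let $s_0>0$, let $l$ be a positive nondecreasing function on $(0,\infty)$, and let $u$ be a function on $(0,s_0]$ with $u(s)\to0$ as $s\to0^+$. Suppose that for all $n$ and $\x$,
\begin{equation}\label{eq:bracket}
\begin{aligned}
E_n(\x)&\ge l(\sigma_n(\x)),\\
E_n(\x)&\le u(\sigma_n(\x))\quad\text{whenever }\sigma_n(\x)\le s_0.
\end{aligned}
\end{equation}
Then rule (\ref{eq:rule}) samples every point of $\Omega$ infinitely often.
\end{lemma}

This contains Lemma~4 of \cite{ZZK}, where $l$ is strictly increasing with limit $0$ at $0$, and hence positive. The second is their Lemma~5, with the same $l$ and $u$.

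\begin{lemma}\label{lem:rmile}
The acquisition function (\ref{eq:rmile}) satisfies the hypotheses of Lemma~\ref{lem:generic} with
\[
l(s)=\gamma s,\qquad u(s)=\max\Big\{m\,\Phi\Big(-\frac{\epsilon\tau}{2\bar\sigma s}\Big),\ \gamma s\Big\},
\]
and any $s_0>0$ such that $|\beta|\bar\sigma s_0/\tau\le\epsilon/2$. Hence \textsc{RMILE} samples every point infinitely often, for every sequence of observations.
\end{lemma}

Strict positive definiteness cannot be dropped from Lemma~\ref{lem:generic}. On a two-point grid, take a prior with $f(\z_1)=2f(\z_2)$ and $\sigma_0(\z_2)>0$. Then $\sigma_n(\z_1)=2\sigma_n(\z_2)>0$ for all $n$, and the rule $E_n=\sigma_n$ never queries $\z_2$.

Finally, Lemma~\ref{lem:var} yields a sharper conclusion for \textsc{RMILE}, which is not needed for the main result.

\begin{lemma}\label{lem:balance}
Under \textsc{RMILE}, there is a constant $C$, independent of the observations, such that $|N_n(\x)-N_n(\z)|\le C$ for all $n$ and all $\x,\z\in\Omega$. In particular, $|N_n(\x)-n/m|\le C$.
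\end{lemma}

The constant can be very large when $\epsilon$ is small or $\Sigma_0$ is nearly singular, so this lemma says little about small sampling budgets.

\section{Conclusions}

We have derived the exploration guarantee of \cite{ZZK} from the two standard identities (\ref{eq:prec}) and (\ref{eq:step}). The first ties the posterior variance to the sample count, and the second limits how far one sample is likely to move a confidence bound. The resulting estimates do not involve the observed values, which is why the guarantee survives misspecification.

\section*{Appendix A: Technical Proofs}

\noindent\textbf{Lemma \ref{lem:var}.}
$N_n(\x)/\tau^2\le 1/\sigma_n^2(\x)\le N_n(\x)/\tau^2+\kappa$.

\medskip
\noindent\textbf{Proof:}
Let $Q=\Sigma_n^{-1}$, let $e$ be the coordinate vector of $\x$, and let $v=\Sigma_ne$, so that $v(\x)=\sigma_n^2(\x)$. Expand $v^TQv$ by (\ref{eq:prec}) and discard nonnegative terms:
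\[
\sigma_n^2(\x)=v^TQv\ \ge\ \frac{N_n(\x)}{\tau^2}\,v(\x)^2=\frac{N_n(\x)}{\tau^2}\,\sigma_n^4(\x).
\]
This is the first inequality. Cauchy--Schwarz for the inner product defined by $Q$, followed by (\ref{eq:prec}), gives
\[
1=(e^TQv)^2\ \le\ (e^TQe)(v^TQv)\ \le\ \Big(\frac{N_n(\x)}{\tau^2}+\kappa\Big)\sigma_n^2(\x),
\]
which is the second. \qed

\bigskip
\noindent\textbf{Lemma \ref{lem:generic}.}
Under (\ref{eq:bracket}), rule (\ref{eq:rule}) samples every point infinitely often.

\medskip
\noindent\textbf{Proof:}
Fix $T\ge0$ and put $a=(T/\tau^2+\kappa)^{-1/2}$. Since $l(a)>0$, there is an integer $M\ge1$ such that $\tau/\sqrt M\le s_0$ and $u<l(a)$ on $(0,\tau/\sqrt M\,]$.

Some point occurs at least $M+1$ times among the first $mM+1$ queries, so $N_n(\x_{n+1})=M$ for some $n\le mM$. Lemma~\ref{lem:var} gives $\sigma_n(\x_{n+1})\le\tau/\sqrt M$. Thus, for every $\z\in\Omega$,
\[
l(\sigma_n(\z))\le E_n(\z)\le E_n(\x_{n+1})\le u(\sigma_n(\x_{n+1}))<l(a).
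\]
As $l$ is nondecreasing, $\sigma_n(\z)<a$, and Lemma~\ref{lem:var} gives $N_n(\z)>T$. So every point is sampled more than $T$ times within $mM$ steps, and $T$ was arbitrary. \qed

\bigskip
\noindent\textbf{Lemma \ref{lem:rmile}.}
\textsc{RMILE} satisfies the hypotheses of Lemma~\ref{lem:generic} with the stated $l$, $u$ and $s_0$.

\medskip
\noindent\textbf{Proof:}
Both $l$ and $u$ tend to $0$ at $0$, and $l$ is positive and strictly increasing. The lower bound is part of definition (\ref{eq:rmile}).

For the upper bound, suppose that $\sigma_n(\x)\le s_0$ and put $r=\bar\sigma\sigma_n(\x)/\tau$, so that $|\beta|r\le\epsilon/2$. By (\ref{eq:step}) and the covariance bound $|\Sigma_n(\z,\x)|\le\sigma_n(\z)\sigma_n(\x)\le\bar\sigma\sigma_n(\x)$, we have $0\le\sigma_n(\z)-\sigma_+(\z)\le|b(\z)|\le r$. Hence
\[
L_+(\z)-L_n(\z)\le b(\z)Z+\epsilon/2 .
\]
If $\z\in I_+\setminus I_n^\epsilon$, the left side exceeds $\epsilon$, which forces $b(\z)Z>\epsilon/2$. Since $|b(\z)|\le r$, this event has probability at most $\Phi(-\epsilon/(2r))$. Summing over $\z$,
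\[
\E_Z|I_+|-|I_n^\epsilon|\ \le\ \E_Z|I_+\setminus I_n^\epsilon|\ \le\ m\,\Phi\Big(-\frac{\epsilon\tau}{2\bar\sigma\sigma_n(\x)}\Big),
\]
and so $E_n(\x)\le u(\sigma_n(\x))$. \qed

\bigskip
\noindent\textbf{Lemma \ref{lem:balance}.}
The sample counts of \textsc{RMILE} differ by at most a constant.

\medskip
\noindent\textbf{Proof:}
The Gaussian tail in $u(s)$ is $o(s)$ as $s\to0^+$. Choose an integer $M\ge\kappa\tau^2$ such that $\tau/\sqrt M\le s_0$ and $u(s)=\gamma s$ on $(0,\tau/\sqrt M\,]$. We claim that $N_n(\x_{n+1})\le N_n(\z)+M$ for all $n$ and $\z$.

This is clear if $N_n(\x_{n+1})\le M$. Otherwise $\sigma_n(\x_{n+1})\le\tau/\sqrt M$, and Lemma~\ref{lem:rmile} gives $\gamma\sigma_n(\z)\le E_n(\z)\le E_n(\x_{n+1})\le\gamma\sigma_n(\x_{n+1})$. By Lemma~\ref{lem:var},
\[
N_n(\x_{n+1})\le\frac{\tau^2}{\sigma_n^2(\x_{n+1})}\le\frac{\tau^2}{\sigma_n^2(\z)}\le N_n(\z)+\kappa\tau^2,
\]
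which proves the claim. Each difference $N_n(\x)-N_n(\z)$ thus starts at $0$ and can increase only by one, from a value at most $M$. So $C=M+1$ works, and averaging over $\z$ gives $|N_n(\x)-n/m|\le C$. \qed

\end{document}
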